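# Variational Collision Avoidance for Dense Inertial Swarms on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least total squared covariant acceleration with which $N$ labeled agents on a complete Riemannian manifold of dimension $n\ge2$ can travel between prescribed rest positions without colliding. We determine its limit per agent when $N\to\infty$ and the agents occupy a fixed total volume. Although the time between encounters tends to zero, inertia creates no obstruction: every distribution of trajectories that respects the sphere packing bound can be approximated, with any number of time derivatives, by collision-free trajectories. For example, an evenly spread swarm with randomly assigned goals on a sphere, a flat torus or $SO(3)$ can be steered, at any density below close packing, so that each agent spends asymptotically what it would spend alone. We also give an explicit artificial potential whose minimizers are safe and asymptotically optimal.

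## 1 Introduction

The integral of the squared covariant acceleration is a standard measure of control effort for a mechanical system. Its critical curves, the Riemannian cubics, are basic tools for path planning on manifolds [1, 2]. When several agents share the manifold they must also keep apart, and a common approach is to add a repulsive potential to the energy [3].

Goodman and Colombo [4] proved that a suitable potential makes every minimizer collision-free. Their guarantee starts from a collision-free reference trajectory, and the height of the potential depends on the accelerations along it. This leaves open how much energy safety costs, and whether the potential can be chosen without first solving a planning problem. For rest-to-rest motion in Euclidean space, the optimum has recently been characterized for two agents [5], and larger fleets have been treated numerically [6].

We consider swarms of fixed density, in which the tolerance $r$ is of order $N^{-1/n}$. An agent crossing such a crowd meets a new neighbor after a time of order $r$. A sidestep of size $r$ in that time requires bounded speed, but acceleration of order $1/r$. Resolving conflicts one by one therefore suggests an energy of order $r^{-2}$ per agent, and it is not evident that the optimum stays bounded.

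Earlier optimality guarantees for dense labeled swarms concern agents without inertia. Demaine et al. [7] reconfigure well-separated discs of bounded speed within a constant factor of the optimal time. Guo and Yu [8] obtain the asymptotic factor $3/2$ for random goals on a square grid. Cesaroni and Cirant [9] derive a density-constrained limit for a velocity cost on the line, and Bindini and Bouchitté [10] identify the sphere packing constraint for static configurations. For related questions about discs moving at exactly constant velocities, see [11].

This paper makes three contributions. (i) We prove that a measure on curves is a limit of collision-free swarms, in the norm topology of any Sobolev space $H^k$, exactly when its density never exceeds that of the densest sphere packing (Theorem 4.5). Arbitrarily many velocities and accelerations may be present at each point. (ii) We determine the limit of the optimal acceleration energy when every agent has an exactly prescribed start and goal (Theorem 6.1). This gives a necessary and sufficient condition for avoidance to be asymptotically free of cost. (iii) We give a member of the family of potentials in [4], depending only on $N$ and $r$, whose minimizers are safe and attain the limit.

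The main step is Lemma 4.3. A small group of agents turns so that one of its axes follows the relative velocity of the surrounding traffic. The group and the traffic then interleave in very thin layers along that axis. This costs arbitrarily little acceleration and arbitrarily little volume, so it can be repeated any finite number of times.

Several ideas come from elsewhere. Density-constrained measures on curves are Brenier's generalized flows [12]. Shnirelman [13] approximated them by classical flows in dimension at least three, with convergence of the kinetic action. Acceleration costs without a density constraint appear in [14, 15]. Lamination at successively finer scales is borrowed from convex integration [16], and the matching argument in Lemma 5.1 is due to Turpin, Michael and Kumar [17].

Section 2 contains background, and Section 3 states the problem. Section 4 proves the approximation theorem. Section 5 shows how to sort a dense swarm locally with small acceleration. Section 6 combines these results.

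## 2 Curves and Measures on Curves

Let $Q$ be a complete connected Riemannian manifold of dimension $n\ge2$, with distance $d$ and volume $\operatorname{vol}$. Fix $T>0$ and a proper embedding of $Q$ in a Euclidean space. For $k\ge1$, the Sobolev curves $[0,T]\to Q$ form a complete separable metric space $H^k$ in which smooth curves are dense. The *energy* of $\gamma\in H^2$ is
$$E(\gamma)=\frac12\int_0^T\|\nabla_t\dot\gamma\|^2dt .$$
In ambient coordinates, $\nabla_t\dot\gamma$ is $\ddot\gamma$ plus a quadratic expression in $\dot\gamma$ with smooth coefficients. Thus $E$ is continuous on $H^2$ and lower semicontinuous under $C^1$ convergence.

Let $\Gamma\subset H^2$ be the set of curves with zero velocity at both ends. They satisfy
$$\|\dot\gamma(t)\|\le\sqrt{2TE(\gamma)}.\tag{1}$$
Hence the curves of $\Gamma$ that start in a given compact set and have $E\le M$ form a compact subset of $C^1$.

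**Lemma 2.1.** Every $\gamma\in\Gamma$ satisfies $E(\gamma)\ge6\,d(\gamma(0),\gamma(T))^2/T^3$. Equality holds exactly when $\gamma(t)=c(3(t/T)^2-2(t/T)^3)$ for a minimizing geodesic $c:[0,1]\to Q$.

*Proof:* The speed $f$ vanishes at both ends, and $|f'|\le\|\nabla_t\dot\gamma\|$. Therefore
$$d(\gamma(0),\gamma(T))\le\int_0^Tf\,dt=\int_0^T\Big(\frac T2-t\Big)f'\,dt\le\sqrt{T^3/12}\,\sqrt{2E(\gamma)}.$$
Equality forces $\gamma$ to minimize length and $f'$ to be proportional to $T/2-t$. The stated curves attain it. $\square$

We call these minimizers *free cubics*.

A *plan* is a finite Borel measure $\pi$ on $H^k$. Its image under $\gamma\mapsto\gamma(t)$ is denoted $\pi_t$. For a function or constant $a$, we write
$$\pi\preceq a\quad\text{if}\quad\pi_t\le a(t,\cdot)\operatorname{vol}\ \text{ for every }t\in[0,T].$$
Convergence of plans means weak convergence, metrized by the bounded Lipschitz distance. Discarding mass $\varepsilon$ and moving the remaining curves by at most $\varepsilon$ in $H^k$ changes a plan by $O(\varepsilon)$.

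A configuration is *$r$-separated* if its points are at mutual distance at least $r$. Put
$$\theta_n=\lim_{r\to0}r^n\max\{\#S:\ S\subset[0,1]^n\text{ is }r\text{-separated}\}.$$
This is the number of centers per unit volume in a densest packing by balls of diameter one. For instance, $\theta_2=2/\sqrt3$. If $S_j\subset Q$ is $r_j$-separated and $r_j\to0$, then
$$r_j^n\sum_{x\in S_j}\delta_x\to\mu\quad\Longrightarrow\quad\mu\le\theta_n\operatorname{vol}.\tag{2}$$
To see this, test on small open cubes in almost isometric charts.

**Lemma 2.2.** For each closed ball $Q_1\subset Q$ there is a constant $C_1$ with the following property. If $x,y$ are independent random points of $Q_1$ with densities at most $\Lambda_0$, then the law $\pi$ of the free cubic from $x$ to $y$ satisfies $\pi\preceq C_1\Lambda_0$.

*Proof:* The minimizing geodesic $c_{xy}$ is almost surely unique, and it lies in a fixed compact set. For $s\ge1/2$, condition on $x$. Off the cut locus, $y\mapsto c_{xy}(s)$ is injective, and its Jacobian has a uniform positive lower bound by the infinitesimal Bishop–Gromov comparison. For $s\le1/2$, exchange $x$ and $y$. $\square$

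## 3 Variational Collision Avoidance for Large Swarms

A family of curves *avoids collision with tolerance $r$* if its positions are $r$-separated at every time. Agent $i\in\{1,\dots,N\}$ has a start $p_i$ and a goal $p_i'$, which may depend on $N$. Let $\Omega$ be the set of $q\in\Gamma^N$ with $q_i(0)=p_i$ and $q_i(T)=p_i'$.

*Problem:* Given tolerances $r_N$, find the asymptotic behavior of
$$\mathcal E_N=\inf\Big\{\sum_{i=1}^NE(q_i):\ q\in\Omega\text{ avoids collision with tolerance }r_N\Big\}.$$

By the compactness following (1), the infimum is attained whenever it is finite. We make the following assumption.

**(H)** All starts and goals lie in a fixed closed ball $Q_0$, and $Nr_N^n\to\alpha\in(0,\infty)$. For some $\delta>0$, each of the configurations $(p_i)$ and $(p_i')$ is $(1+\delta)r_N$-separated. Finally, $\frac1N\sum_i\delta_{(p_i,p_i')}$ converges to a measure $\nu$ on $Q\times Q$.

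The last condition always holds along a subsequence, and $\delta$ may be arbitrarily small. Set
$$\Lambda=\theta_n/\alpha,\qquad\Lambda_0=(1+\delta)^{-n}\Lambda .$$
By (2), both marginals of $\nu$ have density at most $\Lambda_0$.

Let $\mathcal A$ be the set of probability measures $\pi$ on $\Gamma$ such that $\pi\preceq\Lambda$ and $(\gamma(0),\gamma(T))$ has law $\nu$. We compare the problem with the linear program
$$\mathcal E_\infty=\inf_{\pi\in\mathcal A}\int E\,d\pi,\tag{3}$$
in which curves may pass through each other.

## 4 Existence of collision-free approximations

In this section $k\ge1$ is arbitrary and there are no boundary conditions. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $|\mathbb B|$ for its volume.

**Definition 4.1.** A plan $\pi$ on $H^k$ is *realizable* if there are finite families $\mathcal F_r$ of smooth curves, avoiding collision with tolerance $r$, such that $r^n\sum_{\gamma\in\mathcal F_r}\delta_\gamma\to\pi$ as $r\to0$.

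A *stream* is a plan carried by integral curves, starting in a compact set, of one smooth compactly supported vector field $u(t,x)$.

A *platoon* is the image of a constant multiple of Lebesgue measure on a ball $B\subset\mathbb R^n$ under $y\mapsto(t\mapsto G_t(y))$. Here $G_t$ is a smooth family of embeddings of a neighborhood of $\overline B$ into $Q$.

Limits of realizable plans are realizable, by a diagonal argument. We will split a plan into platoons, merge these into one stream, and fill the stream with agents.

**Lemma 4.2.** Let $\pi\preceq\theta<\theta'$, where $\theta,\theta'$ are constants. Then $\pi$ is a limit of finite sums $\sum_j\omega_j$ of platoons, with $\omega_j\preceq a_j$ for smooth positive functions $a_j$ satisfying $\sum_ja_j\le\theta'$.

*Proof:* By tightness, we may assume that $\pi$ has compact support in $H^k$. Choose $\varepsilon>0$ small and then $h>0$ small. Partition the support into finitely many Borel sets $A_j$, each within distance $\varepsilon h$ of a smooth curve $g_j$, both in $H^k$ and uniformly for $d$.

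Let $F_j(t):\mathbb R^n\to T_{g_j(t)}Q$ be a parallel orthonormal frame. Let $\omega_j$ be the platoon of mass $\pi(A_j)$ given by
$$G_t(y)=\exp_{g_j(t)}(F_j(t)y),\qquad|y|<h .$$
The parallel transport equation bounds $F_j$ in $H^k$ in terms of the support of $\pi$. Hence these curves are within $O(h)$ of $g_j$ in $H^k$, and $\sum_j\omega_j\to\pi$ as $h\to0$.

The density of $\omega_j$ is at most $m_j=(1+\varepsilon)\pi(A_j)/(|\mathbb B|h^n)$, and it vanishes outside $B(g_j(t),h)$. Choose a smooth majorant with values in $[0,m_j]$ that vanishes outside $B(g_j(t),(1+\varepsilon)h)$. The sum of these majorants at $(t,x)$ is at most
$$\frac{1+\varepsilon}{|\mathbb B|h^n}\,\pi_t\big(\overline B(x,(1+2\varepsilon)h)\big)\le(1+O(\varepsilon))\theta<\theta'.$$
Add a small positive constant to each majorant to obtain $a_j$. $\square$

**Lemma 4.3.** Let $\mu\preceq b$ be a stream and $\omega\preceq a$ a platoon, where $a,b$ are smooth and positive. For every $\kappa>1$, the plan $\mu+\omega$ is a limit of streams $\mu'\preceq\kappa(a+b)$.

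*Proof:* Let $u$ be the field of $\mu$, and let $\omega$ be given by $G$ and the measure $\varrho\,dy$ on $B$. Fix a small $\varepsilon>0$. We construct a stream within $O(\varepsilon)$ of $\mu+\omega$ whose density is at most $(1+O(\varepsilon))(a+b)$. Extend $u$ and $G$ smoothly to a slightly larger time interval.

*Step 1: nonzero relative velocity.* In the moving coordinates $y$, integral curves of $u$ solve $\dot y=w(t,y)$, where
$$w(t,y)=(dG_t)^{-1}\big(u(t,G_t(y))-\partial_tG_t(y)\big).$$
Replacing $G_t(y)$ by $G_t(y+tz)$ replaces $w(t,y)$ by $w(t,y+tz)-z$. The pairs $(y,z)$ for which this vanishes at some time lie in the image of the smooth map
$$(t,x)\mapsto(x-tw(t,x),\,w(t,x)).$$
This image is null in $\mathbb R^{2n}$, since $n+1<2n$.

By Fubini's theorem, an arbitrarily small choice of $z$ ensures that almost every $y_0\in B$ satisfies
$$w(t,y_0)\ne0\quad\text{for all }t\in[0,T].\tag{4}$$
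We keep the notation $G,w,\omega$ for the modified objects. For small $z$, the curves have moved by at most $\varepsilon$, and $\omega\preceq(1+\varepsilon)a$ because $a$ is continuous and positive.

*Step 2: a coordinate conserved by both populations.* Fix $y_0$ satisfying (4). Choose smooth rotations $R(t)\in SO(n)$ with $R(t)e_1=w(t,y_0)/|w(t,y_0)|$, and write $y=y_0+R(t)x$. In these coordinates the integral curves solve $\dot x=v(t,x)$, with
$$v(t,0)=|w(t,y_0)|\,e_1 .$$
Thus $\partial_t+v$ is transverse to $\{x_1=0\}$ near the segment $[0,T]\times\{0\}$. The method of characteristics gives a smooth function $\psi$ near this segment such that
$$\partial_t\psi+v\cdot\nabla_x\psi=0,\qquad\psi=x_2\ \text{ on }\{x_1=0\}.$$
On the segment, $\psi=\partial_t\psi=0$. The equation then gives $\partial_{x_1}\psi=0$, so $\nabla_x\psi=e_2$ there.

Consequently $\xi=(x_1,\psi,x_3,\dots,x_n)$ is a moving coordinate system that agrees with $x$ to first order at the origin. Let $P_t(\xi)\in Q$ be the point with coordinates $\xi$. Then
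$$P_t(0)=G_t(y_0),\qquad dP_t(0)=dG_t(y_0)R(t),$$
and *$\xi_2$ is constant along each passage of an integral curve of $u$ through this chart*.

Put $a_0(t)=a(t,G_t(y_0))$ and $b_0(t)=b(t,G_t(y_0))$. Since $R(t)$ preserves balls and Lebesgue measure, all sufficiently small $\eta>0$ have the following properties, for every $t$.

1. The ball $\overline B(y_0,\eta)$ lies in $B$, and the set $U_t=P_t(\{|\xi|<(1-\varepsilon)\eta\})$ lies in $G_t(B(y_0,\eta))$.
2. On $U_t$, the functions $a,b$ agree with $a_0(t),b_0(t)$ up to a factor $1+\varepsilon$. The image of $\varrho\,d\xi$ has density at most $(1+\varepsilon)^2a_0(t)$ there.
3. The curves $P_t(\xi)$ with $|\xi|<\eta$, and the curves $G_t(y)$ with $|y-y_0|<\eta$, are within $\varepsilon$ of $G_t(y_0)$ in $H^k$.

By Vitali's covering theorem, finitely many disjoint closed balls of this kind cover all but a fraction $\varepsilon$ of $B$. Discard the uncovered part of $\omega$. Replace the part in each ball by a *group*, consisting of the curves $t\mapsto P_t(\xi)$ for $|\xi|<(1-2\varepsilon)\eta$, weighted by $\varrho\,d\xi$. This changes $\omega$ by $O(\varepsilon)$. The sets $U_t$ of different groups are disjoint, so the next step can be carried out separately in each.

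*Step 3: interleaving.* Let $\chi(\xi)$ be a smooth cutoff with values in $[0,1]$, supported in $\{|\xi|<(1-\varepsilon)\eta\}$ and equal to $1$ near $\{|\xi|\le(1-2\varepsilon)\eta\}$. Put
$$\lambda(t)=\frac{a_0(t)}{a_0(t)+b_0(t)}\in(0,1).$$
With all previous choices fixed, take $\zeta>0$ small. Let $s(\xi)\in[0,1)$ be the fractional part of $\xi_2/\zeta$. At time $t$, displace the points of the stream and of the group by the respective maps
$$S_t(\xi)=\xi-\zeta\lambda(t)\chi(\xi)s(\xi)e_2,\qquad S_t'(\xi)=\xi+\zeta(1-\lambda(t))(1-s(\xi))e_2 .\tag{5}$$
Outside the sets $U_t$, the stream is unchanged.

The value of $s$ is constant along each group curve, and along each passage of a stream curve. Differentiating the displacements in time therefore produces no negative power of $\zeta$. Every modified curve is smooth and within $O(\zeta)$ of the original in $C^k$, uniformly over the curves.

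Both maps send each slab $\{j\zeta\le\xi_2<(j+1)\zeta\}$ into itself and change only $\xi_2$. Inside a slab, their derivatives in that direction are $1-\lambda\chi+O(\zeta)$ and $\lambda$. For small $\zeta$ they are therefore injective. By property 2, the new densities in $U_t$ are at most
$$(1+O(\varepsilon))\frac{b_0}{1-\lambda}\qquad\text{and}\qquad(1+O(\varepsilon))\frac{a_0}{\lambda}.$$
Both fractions equal $a_0+b_0$.

The two populations never meet. Indeed, for small $\zeta$, only stream points with $\chi=1$ could reach the displaced group. After displacement these points have $s<1-\lambda(t)$, whereas group points have $s\ge1-\lambda(t)$. Hence the total density is at most $(1+O(\varepsilon))(a+b)$.

*Step 4: one smooth field.* Discard the group curves with $s=0$. Also discard the stream curves which, before displacement, meet $\{s=0\}\cap\operatorname{supp}\chi$ in one of the charts. Such a stream curve stays in $\{s=0\}$ during an interval, and so lies there at a rational time. The initial points of these curves therefore form a compact null set.

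The remaining curves of each population are parametrized by an open set of labels. The map from (time, label) to (time, position) is a smooth injective local diffeomorphism, and different populations have disjoint images. Their velocities thus define a smooth field on an open subset of $[0,T]\times Q$.

Restrict the labels to compact subsets, losing mass at most $\varepsilon$. Multiply the field by a cutoff equal to $1$ on the retained curves, and extend it by zero. The retained plan is the required stream. $\square$

**Lemma 4.4.** A stream $\mu\preceq\theta$, with constant $\theta<\theta_n$, is realizable.

*Proof:* Let $\Phi_t$ be the flow of its field, and put $j(p)=\min_t\operatorname{Jac}\Phi_t(p)$. This function is continuous and positive, and $\mu_0\le\theta j\operatorname{vol}$. Fix a small $\varepsilon>0$ and a point $p$. Choose a smooth orthonormal frame $F(t)$ along $\Phi_t(p)$, and set
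$$L(t)=F(t)^{-1}d\Phi_t(p)F(0).$$
The ellipsoids $Z_t=(1-2\varepsilon)L(t)\mathbb B$ have volume at least $v=(1-2\varepsilon)^nj(p)|\mathbb B|$.

We first construct rigid cubes that follow these ellipsoids. Choose a fine subdivision $(t_i)$ of $[0,T]$ and a fine cubical grid of mesh $\sigma$. We may arrange that all closed grid cubes meeting $Z_{t_i}\cup Z_{t_{i+1}}$ lie in $(1-\varepsilon)L(t)\mathbb B$ for $t\in[t_i,t_{i+1}]$. These cubes form a connected graph under adjacency across faces. At least $m=\lceil v/\sigma^n\rceil$ cubes meet each $Z_{t_i}$, and we select $m$ of them.

On a connected graph, any placement of $m$ unlabeled tokens can be changed into any other by moves to adjacent vacant vertices. To see this, join an occupied vertex to a vacant one by a path. Advance the last token on the path to the vacant end, the preceding token to the place just vacated, and so on. This changes the occupancy only at the two ends.

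Perform such moves one at a time, as smooth translations that are stationary near their ends. We obtain $m$ cubes with disjoint interiors and total volume at least $v$, moving smoothly inside $(1-\varepsilon)L(t)\mathbb B$.

Transfer them to $Q$ by $x\mapsto\exp_{\Phi_t(p)}(\eta F(t)x)$. For all sufficiently small $\eta$:

- the images lie in $\Phi_t(B(p,\eta))$, and distances are multiplied by at least $\eta/(1+\varepsilon)$;
- the curves carried by the cubes, and the stream curves starting in $B(p,\eta)$, are within $\varepsilon$ of $\Phi_t(p)$ in $H^k$;
- $\mu_0(B(p,\eta))\le(1+\varepsilon)\theta j(p)|\mathbb B|\eta^n$.

Shrink each cube about its center by the factor $1-\varepsilon$. Fill it with a largest $(1+\varepsilon)r/\eta$-separated set, which moves with the cube. For small $r$, the resulting curves avoid collision with tolerance $r$. Their number is at least
$$(1-O(\varepsilon))\,\theta_nj(p)|\mathbb B|\eta^nr^{-n}.$$
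Since $\theta<\theta_n$ and $\varepsilon$ is small, we can retain exactly $\lfloor r^{-n}\mu_0(B(p,\eta))\rfloor$ of them.

By Vitali's theorem, finitely many such balls with disjoint closures cover all but mass $\varepsilon$ of $\mu_0$. Their images under $\Phi_t$ stay a positive distance apart. For small $r$, the union of their families therefore avoids collision, and its counting measure multiplied by $r^n$ is within $O(\varepsilon)$ of $\mu$. Let $\varepsilon\to0$. $\square$

**Theorem 4.5.** For every $k\ge1$, a plan $\pi$ on $H^k$ is realizable if and only if $\pi\preceq\theta_n$.

*Proof:* Necessity follows from (2) at each time. For sufficiency, it is enough to treat $(1-\varepsilon)\pi$ for each small $\varepsilon>0$. By Lemma 4.2, we may then assume that $\pi=\omega_1+\dots+\omega_m$, where $\omega_j\preceq a_j$ and $\sum_ja_j\le\theta'<\theta_n$.

The zero plan is a stream, bounded by any constant $b>0$. Apply Lemma 4.3 to add the platoons one at a time. By induction, $\pi$ is a limit of streams bounded by $\kappa^m(b+\theta')$. This is less than $\theta_n$ when $b$ and $\kappa-1$ are small. Lemma 4.4 completes the proof. $\square$

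## 5 Sorting with small acceleration

The curves of Theorem 4.5 need not start at the prescribed points. To place the agents on them, we must perform arbitrary local permutations at a cost per agent that does not grow with $N$. In this section, a *motion* is a smooth path of labeled configurations on $[0,1]$, stationary near both ends.

**Lemma 5.1.** There are $c_0,C>0$, depending only on $n$, with the following property. Any two $\ell$-separated configurations $(x_i)$ and $(y_i)$ in $K=[-L,L]^n$ are joined by a motion in $K$ with tolerance $c_0\ell$, and with speeds and accelerations at most $CL$. If $z\notin K$ is at distance at least $\ell$ from both configurations, the agents stay at distance at least $c_0\ell$ from $z$.

*Proof:* A *move* will mean a simultaneous linear interpolation between two configurations.

We first recall the observation of [17]. Given two $b$-separated sets of equal size, match them so as to minimize $\sum|\xi_i-\xi_i'|^2$. Exchanging two partners shows that $\langle\xi_i-\xi_j,\xi_i'-\xi_j'\rangle\ge0$. The corresponding move therefore has tolerance $b/\sqrt2$.

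Contract both given configurations by the factor $1/2$, and identify $K/2$ with $[0,L]^n$. Let $2^{nm}$ be the least power of $2^n$ that is at least the number of agents, and put $a=2^{-m}L$. If there are at least two agents, volume comparison gives $a\ge c(n)\ell$. The observation lets us move each configuration onto a subset of the grid $a\{0,\dots,2^m-1\}^n$. After adding fictitious agents, it remains to realize a permutation of the full grid.

We do this in stages $j=0,\dots,m-1$. Before stage $j$, the grid is full, and each agent lies in the same half-open dyadic cube of side $S=2^{-j}L$ as its goal. Consider one such cube, translated to $[0,S)^n$. Put $M=2^n$ and $b=a/M$. Give an agent the color $l\in\{0,\dots,M-1\}$ of the dyadic child containing its goal. Perform the three moves
$$x\ \longmapsto\ \frac xM\ \longmapsto\ \frac xM+\frac{lb}Me_2\ \longmapsto\ \frac xM+\frac{lb}Me_2+\frac{lS}Me_1 .\tag{6}$$
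The first has tolerance $b$. The second changes relative positions by at most $b-b/M$. In the third, each color moves rigidly, and agents of different colors have second coordinates differing by at least $b/M$.

Color $l$ now forms a $b$-separated set in the convex box
$$[0,S-b]^n\cap\{lS/M\le x_1\le(l+1)S/M-b\}.$$
Different boxes are at least $b$ apart. Applying (6) to the sorted coloring, in which each color fills its own child, gives sets of the same sizes in the same boxes. Move onto these sets by the observation, separately for each color. Then reverse (6) for the sorted coloring.

These seven moves complete the stage with tolerance $b/M=4^{-n}a$. They stay in $[0,S-b]^n$, so all dyadic cubes can be treated simultaneously.

Run every move with a fixed smooth time law that is constant near its ends. Give each move of stage $j$ the duration $2^{-j/2}/50$. Its displacements are at most $\sqrt n\,2^{-j}L$, so its speeds and accelerations are at most $CL$. All stages together take less than $1/2$, which leaves time $1/8$ for each of the four outer moves.

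Finally, each position $w$ of agent $i$ lies on a contraction segment or in $K/2$. In either case,
$$\min(|w-x_i|,|w-y_i|)\le4\sqrt n\,\operatorname{dist}(w,\partial K).$$
For $z$ as in the statement, this gives $\ell\le(1+4\sqrt n)|w-z|$. $\square$

We now reduce the loss of separation to a factor close to one. For $h>0$, choose a maximal $h$-separated subset of $Q$. Let $W_z\subset\overline B(z,h)$ be the closed Voronoi cell of its point $z$. We use only the finitely many cells that meet $Q_0$.

**Proposition 5.2.** For every $\vartheta\in(0,1)$ there are $h_0,C>0$ with the following property. Let $h\le h_0$, and let $\ell$ be sufficiently small in terms of $\vartheta$ and the chosen cells. Suppose that $(x_i)$ and $(y_i)$ are $\ell$-separated, and that $x_i,y_i$ lie in a common cell for each $i$. Then they are joined by a motion with tolerance $\vartheta\ell$, and with speeds and covariant accelerations at most $Ch$.

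*Proof:* Assign each agent to a cell containing its two positions, and put $\vartheta_1=\vartheta^{1/4}$.

*Step 1: opening gaps.* Move the agents of $W_z$ along the flow of $-\operatorname{grad}f_z$, where $f_z=\frac12d(\cdot,z)^2$. They approach $z$ along minimizing geodesics. After any positive time, $z$ is their unique nearest center, since a broken geodesic cannot minimize length.

For small $h$, the Hessian of $f_z$ is at most $2$ on $B(z,3h)$. Let $x\in W_z$ and $x'\in W_{z'}$ be at distance $\rho\le h$, and let $c:[0,1]\to Q$ be the minimizing geodesic from $x$ to $x'$. Then
$$f_{z'}(x')\le f_z(x')\le f_z(x)+\langle\operatorname{grad}f_z(x),c'(0)\rangle+\rho^2,$$
$$f_z(x)\le f_{z'}(x)\le f_{z'}(x')-\langle\operatorname{grad}f_{z'}(x'),c'(1)\rangle+\rho^2 .$$
Adding these inequalities and using the first variation formula gives $(\rho^2/2)'\ge-2\rho^2$ along the flow.

Apply the flow to both configurations for the time $s$ with $e^{-2s}=\vartheta_1$. They remain $\ell'$-separated, where $\ell'=\vartheta_1\ell$. The contracted cells are disjoint compact sets, and we take $\ell$ smaller than $h$ and than their mutual distances. We may then choose either contracted configuration independently in each cell, and every resulting configuration is $\ell'$-separated.

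*Step 2: switching one cell.* Put $A=\max(2,2/c_0)$. Choose a smooth function $\varphi$ on $[0,\infty)$ and a number $R$ such that
$$\varphi(\rho)=A\rho\ \ (\rho\le2\sqrt n),\qquad\varphi(\rho)\ge\rho,\qquad\varphi'\ge\vartheta_1,\qquad\varphi(\rho)=\rho\ \ (\rho\ge R).$$
In normal coordinates at $z$, let $\Psi(x)=h\varphi(|x|/h)\,x/|x|$. For $0\le t\le1$, the differential of $(1-t)\mathrm{id}+t\Psi$ is symmetric, with eigenvalues at least $\vartheta_1$. These maps therefore multiply Euclidean distances by at least $\vartheta_1$. For small $h_0$, Euclidean and Riemannian distances on $B(z,2Rh)$ have ratio between $\vartheta_1$ and $\vartheta_1^{-1}$.

Move all agents in this ball by the interpolation from $\mathrm{id}$ to $\Psi$. The cube $[-h,h]^n$, which contains the cell, is magnified by $A$. Its agents are now at Euclidean distance at least $A\vartheta_1\ell'$ from each other and from all other agents in the chart. This holds for either choice of configuration in $W_z$.

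Apply Lemma 5.1 in $[-Ah,Ah]^n$ to pass from one choice to the other. Agents of other cells that lie in this cube return to their own positions. Then undo the magnification. The whole operation has tolerance $\vartheta_1^3\ell'=\vartheta\ell$, and all movement takes place in $B(z,Rh)$.

*Step 3: switching all cells.* By volume comparison, each ball $B(z,2Rh)$ meets a number of the others that is bounded independently of $h$. The centers can thus be split into boundedly many classes, each with disjoint balls. Switch all cells of one class simultaneously, treat the classes in turn, and finally reverse Step 1 for $(y_i)$.

Running these boundedly many operations in total time $1$ gives speeds $O(h)$ and covariant accelerations $O(h+h^2)$. $\square$

## 6 The Collision Avoidance Task

We assume (H) from now on. Let $Q_1$ be the ball concentric with $Q_0$ whose radius is larger by $1$. The uniform law on $Q_1$ has density at most $\Lambda_0$, since $\Lambda_0\operatorname{vol}(Q_0)\ge1$. Let $\beta$ be the law of the free cubic between two independent uniform points of $Q_1$. By Lemma 2.2, $\beta\preceq C_1\Lambda_0$.

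### 6.1 The optimal energy

**Theorem 6.1.** The infimum (3) is finite and attained. For all large $N$ there is a collision-free element of $\Omega$ with tolerance $r_N$, and
$$\lim_{N\to\infty}\frac{\mathcal E_N}N=\mathcal E_\infty .$$
The empirical measures of optimal swarms are tight on $C^1$, and each of their limit points minimizes (3).

*Proof:* *Step 1: a plan with room to spare.* Draw $(x,y)$ from $\nu$. Independently, draw a uniform point $z\in Q_1$ and a uniformly chosen one of $m$ equal subintervals of $[0,T]$. The curve waits at $x$ until that subinterval. It then follows two free cubics of duration $T/(2m)$, from $x$ to $z$ and from $z$ to $y$, and afterwards waits at $y$.

Its law $\pi^*$ has endpoint law $\nu$ and finite energy. Lemma 2.2 gives $\pi^*\preceq\Lambda_0(1+C_1/m)$, and this constant is less than $\Lambda$ for large $m$. In particular, $\mathcal E_\infty<\infty$.

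Fix $\varepsilon>0$. Take a convex combination of a nearly optimal element of $\mathcal A$ with a small proportion of $\pi^*$. Add a sufficiently small positive multiple of $\beta$. Finally, rescale every curve affinely to the interval $[2\tau,T-2\tau]$ and extend it by constants. This last operation multiplies energies by $(T/(T-4\tau))^3$.

For small $\tau$, we obtain a plan $\pi'$ whose curves are stationary on $I=[0,2\tau]\cup[T-2\tau,T]$, and which satisfies
$$\pi'\preceq\Lambda'<\Lambda,\qquad\int E\,d\pi'\le\mathcal E_\infty+\varepsilon .$$
Its endpoint law is $\nu$ plus a positive multiple of the volume on $Q_1\times Q_1$.

*Step 2: a supply of curves.* Choose $\vartheta<1$ with $\vartheta^n\Lambda\ge\Lambda'$ and $\vartheta(1+\delta)\ge1$. Put $\ell_N=r_N/\vartheta$. The starts are $\ell_N$-separated, and so are the goals.

Apply Theorem 4.5 with $k=2$ to $\alpha\vartheta^{-n}\pi'\preceq\theta_n$. Since $N\ell_N^n\to\alpha\vartheta^{-n}$, it gives families $\mathcal F_N$ with tolerance $\ell_N$ such that
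$$\frac1N\sum_{\gamma\in\mathcal F_N}\delta_\gamma\to\pi'\quad\text{on }H^2.\tag{7}$$

*Step 3: one curve for each agent.* Choose $h\le\min(\varepsilon,h_0,1/2)$ so small that a motion from Proposition 5.2, run in time $\tau$, costs each agent at most $\varepsilon$. This is possible because its cost is $O(h^2/\tau^3)$.

Let $W_z^\circ$ be the open set on which $z$ is the unique nearest center. It has positive volume. Moreover $W_z\setminus W_z^\circ$ is null, because the distance to the set of centers is differentiable almost everywhere.

For $M,\varepsilon_1>0$, let $U_{zz'}\subset H^2$ be the open set defined by
$$\gamma(0)\in W_z^\circ,\quad\gamma(T)\in W_{z'}^\circ,\quad E(\gamma)<M,\quad\sup_I\|\dot\gamma\|^2+\int_I\|\nabla_t\dot\gamma\|^2dt<\varepsilon_1 .\tag{8}$$
These sets are disjoint, and the last condition holds $\pi'$-almost everywhere. Because a multiple of $\beta$ was added, for large $M$ every pair of cells satisfies
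$$\pi'(U_{zz'})>\nu(W_z\times W_{z'}).$$

Apply the portmanteau theorem to these open and closed sets. For large $N$, the family $\mathcal F_N$ has more curves in $U_{zz'}$ than there are agents with $(p_i,p_i')\in W_z\times W_{z'}$. We can therefore give each agent its own curve $\gamma_i\in\mathcal F_N\cap U_{zz'}$, for a pair of cells containing its start and goal. By (7),
$$\limsup_N\frac1N\sum_iE(\gamma_i)\le\int\min(E,M)\,d\pi'\le\mathcal E_\infty+\varepsilon .$$

*Step 4: exact boundary conditions.* On $[0,\tau]$, use Proposition 5.2 to move the agents from $p_i$ to $\gamma_i(0)$. On $[T-\tau,T]$, use it to move them from $\gamma_i(T)$ to $p_i'$. Both motions have tolerance $\vartheta\ell_N=r_N$.

Between them, put $q_i=\gamma_i\circ\sigma$. Here $\sigma:[\tau,T-\tau]\to[0,T]$ is a fixed smooth nondecreasing surjection, constant near its ends and equal to the identity on $[2\tau,T-2\tau]$. A common time change preserves separation. We have
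$$\nabla_t\dot q_i=\sigma''\,\dot\gamma_i\circ\sigma+(\sigma')^2(\nabla_t\dot\gamma_i)\circ\sigma .$$
By (8) and a change of variables, the time change adds at most $C(\tau)\varepsilon_1$ to each energy. Choose $\varepsilon_1$ so that this is at most $\varepsilon$.

The resulting $q\in\Omega$ has tolerance $r_N$ and satisfies
$$E(q_i)\le E(\gamma_i)+3\varepsilon\quad\text{for every }i.\tag{9}$$
Letting $\varepsilon\to0$ gives $\limsup\mathcal E_N/N\le\mathcal E_\infty$.

*Step 5: the lower bound.* The empirical measures of optimal swarms have bounded mean energy. By the compactness following (1), they are tight on $C^1$. Any limit $\pi$ is carried by $\Gamma$, has endpoint law $\nu$, and satisfies $\pi\preceq\Lambda$ by (2). Along the corresponding subsequence, lower semicontinuity gives
$$\mathcal E_\infty\le\int E\,d\pi\le\liminf\mathcal E_N/N .$$
Together with the upper bound, this proves all assertions. $\square$

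### 6.2 Collision avoidance at no cost

Let $E_i^0=6\,d(p_i,p_i')^2/T^3$ be the least energy of agent $i$ when it is alone. Call the sequence of tasks *uncongested* if some plan on free cubics has endpoint law $\nu$ and satisfies $\pi\preceq\Lambda'$ for a constant $\Lambda'<\Lambda$.

**Corollary 1.** We have $\mathcal E_N=\sum_iE_i^0+o(N)$ if and only if some plan in $\mathcal A$ is carried by free cubics. If the tasks are uncongested, there are $q\in\Omega$ with tolerance $r_N$ such that
$$\max_i\big(E(q_i)-E_i^0\big)\to0 .$$

*Proof:* We have $\frac1N\sum_iE_i^0\to6T^{-3}\int d(x,y)^2d\nu$. The first assertion follows from Lemma 2.1 and the attainment of (3).

For the second, start Step 1 above with the uncongested plan and omit $\pi^*$. For small $\tau$, almost every curve of $\pi'$ satisfies the open condition
$$E(\gamma)<6\,d(\gamma(0),\gamma(T))^2/T^3+\varepsilon .$$
Add this condition to (8). Cells have diameter at most $2\varepsilon$, so (9) gives $E(q_i)\le E_i^0+O(\varepsilon)$ uniformly in $i$. $\square$

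**Corollary 2.** Suppose that the start and goal configurations are as in (H), with empirical measures tending to $\nu_0$ and $\nu_T$. Assign the goals by a uniformly random permutation. Then there are $q\in\Omega$, with tolerance $r_N$ with probability tending to one, such that $\max_i(E(q_i)-E_i^0)\to0$ in probability, in each of the following cases:

1. $Q$ is arbitrary and $(1+\delta)^n>C_1$;
2. $Q$ is compact and homogeneous, $\nu_0$ and $\nu_T$ are uniform, and $\delta>0$ is arbitrary.

*Proof:* For bounded continuous $f,g$, the average $\frac1N\sum_if(p_i)g(p_i')$ has variance $O(1/N)$. Its mean tends to $\int f\,d\nu_0\int g\,d\nu_T$. Thus the endpoint measures tend to $\nu_0\otimes\nu_T$ in probability. By passing to almost surely convergent subsequences, it suffices to check that tasks with this limit are uncongested.

In the first case, Lemma 2.2 gives the bound $C_1\Lambda_0<\Lambda$. In the second, the law of the free cubic is invariant under isometries. Its position is therefore uniform at every time, with density $1/\operatorname{vol}(Q)\le\Lambda_0<\Lambda$. $\square$

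The second case allows every $\alpha<\theta_n\operatorname{vol}(Q)$. On $S^2$, for example, the agents may be discs covering any fraction of the surface below $\pi/\sqrt{12}\approx0.907$.

### 6.3 Collision avoidance with bounded speed and acceleration

An uncongested swarm also needs asymptotically no more time than its farthest-traveling agent would need alone.

**Corollary 3.** Suppose that the tasks are uncongested and that $d(p_i,p_i')\le\bar d$ for all $i$ and $N$. Suppose that a point on a line can travel the distance $\bar d$ from rest to rest in time less than $T$, with speed at most $\bar v>0$ and acceleration at most $\bar a>0$. Then, for large $N$, some $q\in\Omega$ with tolerance $r_N$ satisfies $\|\dot q_i\|\le\bar v$ and $\|\nabla_t\dot q_i\|\le\bar a$ for every $i$.

*Proof:* Slow down and smooth a monotone one-dimensional maneuver. For some $\varepsilon,\tau>0$, this gives a smooth time law from $[0,T]$ onto $[0,1]$, constant on each component of $I$. It satisfies both bounds strictly on all geodesics of length at most $\bar d+\varepsilon$.

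Add to the uncongested plan a small multiple of $\beta$, restricted to such geodesics. Run all geodesics with the new time law, which preserves constant density bounds. Use the result as $\pi'$ in Steps 2–4 of the proof of Theorem 6.1, now with $k=3$. If $4h\le\varepsilon$, the added measure still charges every pair of cells needed in Step 3.

Since $H^3$ embeds continuously in $C^2$, we may add the two strict bounds to the open conditions (8). We may also require arbitrarily small speed and acceleration on $I$, so that the time change $\sigma$ respects the bounds. The two sorting motions respect them when $h$ is small. $\square$

### 6.4 Design of the artificial potential

For the complete interaction graph, the functional of [4] is
$$J(q)=\sum_iE(q_i)+\frac12\sum_{i<j}\int_0^TV(q_i,q_j)\,dt .$$
From the family of potentials considered there, choose
$$V(x,y)=\frac1{N^{-3}+(d(x,y)/D)^m},\qquad D=r_Ne^{2/\log N},\qquad m=\lceil3\log^2N\rceil .\tag{10}$$
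Since $V$ is continuous and nonnegative, $J$ has a minimizer on $\Omega$. The following proof uses the comparison argument of [4], with Theorem 6.1 supplying the reference trajectory.

**Corollary 4.** For all large $N$, every minimizer of $J$ with the potential (10) avoids collision with tolerance $r_N$. Moreover, $\frac1N\min_\Omega J\to\mathcal E_\infty$.

*Proof:* Put $s=1/\log N$. Then $V\le N^{-3}$ at distances at least $r_Ne^{3s}$, and $V\ge N^3/2$ at distances at most $r_Ne^s$. Theorem 6.1 applies to the tolerances $r_Ne^{3s}$, with $\delta/2$ in place of $\delta$. It gives
$$\min J\le N(\mathcal E_\infty+o(1))+T/N .$$
By (1), all speeds along a minimizer are $O(\sqrt N)$.

Suppose two agents come closer than $r_N$. They start farther apart than $r_Ne^s$, so their distance lies in $[r_N,r_Ne^s]$ for a time at least $c\,r_Ns/\sqrt N$. Since $r_N\ge cN^{-1/2}$, this contributes at least $cN^2/\log N$ to $J$. That is impossible for large $N$.

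Every minimizer is therefore collision-free. Hence $\min J\ge\mathcal E_N$, and the limit follows. $\square$

**Remark 1.** The rest condition in Theorem 6.1 cannot be replaced by arbitrary bounded velocities. In $\mathbb R^n$, let two agents start at distance $\ell\le2T$ and head toward each other at unit speed. At time $\ell/2$, one of them must be at least $r/2$ from the position it would reach without accelerating. By the Cauchy–Schwarz inequality, its energy is at least $3r^2/\ell^3$. If all agents are paired in this way with $\ell$ comparable to $r_N$, the energy per agent diverges. Theorem 4.5 does allow arbitrary velocities, because it prescribes boundary data only in the limit.

**Remark 2.** The construction is centralized, and it gives no rate of convergence, because each use of Lemma 4.3 introduces scales much finer than the preceding ones. The results identify the limiting optimum but do not estimate how large a swarm must be to approach it.

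## References

[1] L. Noakes, G. Heinzinger, B. Paden, Cubic splines on curved spaces, *IMA J. Math. Control Inform.* 6 (1989).

[2] P. Crouch, F. Silva Leite, The dynamic interpolation problem: on Riemannian manifolds, Lie groups, and symmetric spaces, *J. Dynam. Control Systems* 1 (1995).

[3] M. Assif, R. Banavar, A. Bloch, M. Camarinha, L. Colombo, Variational collision avoidance problems on Riemannian manifolds, *IEEE Conference on Decision and Control* (2018).

[4] J. R. Goodman, L. J. Colombo, Variational collision avoidance on Riemannian manifolds, arXiv:2104.04285.

[5] J. Kamm, A. Terpin, R. D'Andrea, A complete analytical characterization of optimal collision-free motion for two robots, arXiv:2610.41558.

[6] J. Kamm, A. Terpin, R. D'Andrea, Contact-based optimization for collision-free motion planning for a million robots, arXiv:2610.41548.

[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer, Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch, arXiv:1801.01689.

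[8] T. Guo, J. Yu, Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time, arXiv:2201.08976.

[9] A. Cesaroni, M. Cirant, 1-dimensional multi-agent optimal control with aggregation and distance constraints: qualitative properties and mean-field limit, arXiv:2003.01980.

[10] U. Bindini, G. Bouchitté, Relaxed many-body optimal transport and related asymptotics, arXiv:2210.06532.

[11] I. Benjamini, A. Shamov, B. Weiss, Non-colliding billiards in the plane, arXiv:2605.23575.

[12] Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, *J. Amer. Math. Soc.* 2 (1989).

[13] A. I. Shnirelman, Generalized fluid flows, their approximation and applications, *Geom. Funct. Anal.* 4 (1994).

[14] J.-D. Benamou, T. O. Gallouët, F.-X. Vialard, Second-order models for optimal transport and cubic splines on the Wasserstein space, *Found. Comput. Math.* 19 (2019).

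[15] Y. Chen, G. Conforti, T. T. Georgiou, Measure-valued spline curves: an optimal transport viewpoint, *SIAM J. Math. Anal.* 50 (2018).

[16] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[17] M. Turpin, N. Michael, V. Kumar, CAPT: concurrent assignment and planning of trajectories for multiple robots, *Int. J. Robot. Res.* 33 (2014).
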